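# MAXIMUM NOISE LEVEL IN BLACK-BOX CONVEX OPTIMIZATION FOR EVERY MODULUS OF CONTINUITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The amount of adversarial deterministic noise that a gradient-free method can withstand has been studied for bounded noise and for Lipschitz noise. We determine it for noise with an arbitrary modulus of continuity $\omega$. The answer depends on the value of $\omega$ at a single distance. Consider convex $M$-Lipschitz functions on a Euclidean ball of radius $R$ in $\mathbb R^d$, and a budget of $T$ oracle calls between a fixed polynomial and an exponential. Accuracy $\varepsilon$ is attainable if and only if, up to absolute constants,
$$\frac{\omega(t_*)}{t_*}\lesssim\frac{\varepsilon}{R},\qquad t_*=\max\Big\{\frac{\varepsilon}{M}\sqrt{\frac{\log T}{d}},\ \frac{R\log T}{d}\Big\}.$$
Equally sharp criteria hold for smooth and for strongly convex functions. For small $\varepsilon$ we also show that the threshold is $\omega(R/d)\approx\varepsilon/d$, up to logarithmic factors, in every normed space.

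*Key words and phrases*: maximum noise level, black-box optimization, adversarial noise, modulus of continuity.

## §1. Introduction

The values returned by a black box are seldom exact. A simulator has a modelling error, which changes slowly with the argument, and a rounding error, which is small but irregular. Both are deterministic, so repeating a query does not reduce them. We ask which errors of this kind still allow one to solve
$$f^*=\min_{x\in Q\subset\mathbb R^d}f(x)\tag{1}$$
to accuracy $\varepsilon$. Here $f$ is convex and $M$-Lipschitz, $Q$ has radius $R$, and only the values $f(x)+\delta(x)$ are available. The largest tolerable noise is one of the three usual criteria for gradient-free methods, along with iteration complexity and oracle complexity.

Most work assumes $|\delta|\leqslant\Delta$. Randomized smoothing then tolerates $\Delta\lesssim\varepsilon^2/(MR\sqrt d)$ [4, 5], and simulated annealing tolerates $\Delta\lesssim\varepsilon/d$ [3]. Risteski and Li [4] showed that, up to logarithms, polynomially many queries cannot beat the larger of these levels. Finite-budget bounds for smooth and strongly convex classes are given in [6], and highly smooth functions are treated in [7].

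Lobanov and Gasnikov [1] proposed to tolerate more noise by using its regularity. For $\Delta$-Lipschitz noise they obtained the level $\Delta\lesssim\varepsilon/(R\sqrt d)$, which was known for saddle-point problems [2]. This raises a general question: how does the maximum noise level depend on the regularity of the noise?

We answer it for all conditions of the form $|\delta(x)-\delta(y)|\leqslant\omega(\|x-y\|)$.

- **Euclidean norm (Theorem 1).** The criterion in the abstract is necessary and sufficient up to absolute constants. For Hölder noise, $\omega(r)=\Delta r^\alpha$ with $0\leqslant\alpha\leqslant1$, it gives
$$\Delta\asymp\frac{\varepsilon}{R}\max\Big\{\frac{\varepsilon}{M}\sqrt{\frac{\log T}{d}},\ \frac{R\log T}{d}\Big\}^{1-\alpha}.$$
The theorem covers all four function classes listed in [1]: smooth or non-smooth, and convex or strongly convex.
- **Arbitrary norm (Theorem 2).** One algorithm, with $\tilde{\mathcal O}(d^3)$ oracle calls, solves (1) whenever $\omega(R/d)$ is below $\varepsilon/d$ by a logarithmic factor. For small $\varepsilon$ this is optimal, up to logarithms, on the ball of *every* norm.

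These results do not follow from the two extreme cases. Noise at the threshold is the sum of a Lipschitz part, of amplitude about $\varepsilon$, and a rough part, of amplitude about $\varepsilon/d$ when $\varepsilon$ is small. The guarantee for annealing does not cover the first part, and the guarantee for smoothing does not cover the second. A single method has to withstand both.

For Theorem 1 we replace averaging by a Gibbs measure. Such measures appear in Entropy-SGD [8] and in proximal sampling [9]. Our observation is that a transport inequality bounds their bias by one value of $\omega$.

For Theorem 2 we use an ellipsoid method with quadratic cuts. It borrows the blurred truncated logarithm from Lee and Valiant [10]. Contractions by about $1/d$ and one-sample quadratic updates come from convex bandits [11, 12, 13]. The new step is Lemma 8, which extracts a cut from an inequality that holds for only one step length. The lower bounds refine the hidden-direction constructions of [4, 6, 14], so that the noise is both small and slowly varying.

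## §2. Notation and Assumptions

*Notation.* Throughout, $d\geqslant2$, $\|\cdot\|$ is a norm on $\mathbb R^d$, and $\|\cdot\|_*$ is its dual. We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $B_2^d(r)$ for the Euclidean ball of radius $r$ about the origin. The symbols $W_1$ and $\mathrm{KL}$ denote the Euclidean Wasserstein distance and relative entropy. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\tilde{\mathcal O}$ hides powers of $\log(2dMR/\varepsilon)$. A minimizer in (1) is denoted by $x_*$.

*Assumptions on the objective function.*

**Assumption 1.** *The set $Q$ is a known convex body of diameter at most $2R$. The function $f$ is convex on $Q$, and $|f(x)-f(y)|\leqslant M\|x-y\|$.*

In the Euclidean case we describe several function classes at once through the set $Q^\varepsilon=\{x\in Q: f(x)\leqslant f^*+\varepsilon\}$.

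**Assumption 2** (The class $\mathcal F(\gamma,D)$)**.** *Assumption 1 holds with the Euclidean norm and $Q=B_2^d(R)$. The set $Q^\varepsilon$ contains a ball of radius $\gamma\geqslant\varepsilon/(2M)$ and has diameter at most $D\leqslant2R$.*

For $\varepsilon\leqslant2MR$, the class $\mathcal F(\varepsilon/(2M),2R)$ contains all convex $M$-Lipschitz functions on the ball. Indeed, $Q^\varepsilon\supset x_*+\frac{\varepsilon}{2MR}(Q-x_*)$.

*Assumptions on the deterministic noise.*

**Definition 1** (Zero-order oracle)**.** *A call at $x\in Q$ returns $f_\delta(x)=f(x)+\delta(x)$. The Borel function $\delta$ may depend on $f$ and on the algorithm, but it is fixed before the algorithm is run.*

**Assumption 3** (Modulus of the noise)**.** *For a concave non-decreasing function $\omega:[0,\infty)\to[0,\infty)$,*
$$|\delta(x)-\delta(y)|\leqslant\omega(\|x-y\|)\qquad\text{for all }x,y\in Q.$$

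We allow $\omega(0)>0$, so bounded noise corresponds to a constant $\omega$. Concavity costs at most a factor of two, since a modulus of continuity on a convex set is subadditive. For all $r,t>0$ we have
$$\omega(t)\min\{1,r/t\}\leqslant\omega(r)\leqslant\omega(t)\max\{1,r/t\}.\tag{2}$$

**Definition 2** (Admissible noise)**.** *Fix $\varepsilon$, a budget $T$ and a class of functions. The modulus $\omega$ is admissible if some randomized algorithm with at most $T$ oracle calls returns $\hat x\in Q$ such that $\mathbb P(f(\hat x)-f^*\leqslant\varepsilon)\geqslant2/3$, for every $f$ in the class and every $\delta$ satisfying Assumption 3.*

## §3. Idea of Gibbs Smoothing

The role of a single distance is already visible for $l_2$ randomization,
$$\frac d{2\gamma}\big(f_\delta(x+\gamma e)-f_\delta(x-\gamma e)\big)e,$$
where $e$ is uniform on the unit sphere. Fix a unit vector $v$, put $e_v=\langle e,v\rangle$, and pair $e$ with its reflection $e-2e_vv$. By (2), the bias along $v$ caused by the noise is at most
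$$\frac d{2\gamma}\,\mathbb E\big[\omega(2\gamma|e_v|)\,|e_v|\big]\leqslant\frac32\,\frac{\omega(t)}t,\qquad t=\frac\gamma{\sqrt d}.$$
For Lipschitz noise this removes the factor $\sqrt d$ from [1, Lemma 7]. The ratio $\omega(t)/t$ is non-increasing, so we would like $t$ to be larger. Averaging does not permit this, because the smoothing ball has to fit into $Q^\varepsilon$.

We therefore give more weight to points where the observed value is low. Let $f\in\mathcal F(\gamma,D)$, and let $u$ be the centre of a ball of radius $\gamma$ in $Q^\varepsilon$. For the analysis assume $f^*=0$. Given $k\in[1,d]$, put
$$t=\max\Big\{\gamma\sqrt{\frac kd},\ \frac{Dk}d\Big\},\qquad\sigma=\frac t{\sqrt k},\qquad\tau=\frac{\varepsilon t}{kD},\qquad\kappa=\frac\tau{\sigma^2}=\frac\varepsilon{Dt}.\tag{3}$$
Then $t\leqslant D$ and $k\tau\leqslant\varepsilon$. Let $\pi_y$ be the probability measure on $Q$ with density proportional to
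$$\exp\Big(-\frac{f_\delta(x)}\tau-\frac{\|x-y\|_2^2}{2\sigma^2}\Big),$$
and let $m_y$ be its mean. We write $\pi_y^0$ and $m_y^0$ when $\delta=0$. The scheme is
$$y_0=0,\qquad X_n\sim\pi_{y_n},\qquad y_{n+1}=y_n+\frac{X_n-y_n}{\sqrt N},\qquad\hat x=\frac1N\sum_{n<N}X_n.\tag{4}$$

In this section we study the noiseless measure. We use the entropy inequality $\mathbb E_\nu\phi\leqslant\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^\phi$ and the following fact.

**Lemma 1** ([15, 16])**.** *Let $\pi$ have density proportional to $\exp(-V(x)-\|x\|_2^2/(2\sigma^2))$, where $V$ is convex with values in $(-\infty,\infty]$. Then $\pi$ is the image of the standard Gaussian measure under a $\sigma$-Lipschitz map. Moreover, $W_1(\nu,\pi)^2\leqslant2\sigma^2\,\mathrm{KL}(\nu\|\pi)$ for every probability measure $\nu$.*

**Lemma 2.** *For every $y\in Q$ there is a number $\Psi\geqslant0$ such that*
$$\Psi\leqslant\kappa\langle y-m_y^0,\,y-u\rangle+2\varepsilon,\tag{5}$$
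$$\|y-u\|_2\leqslant D(3+2\Psi/\varepsilon),\tag{6}$$
*and, for every probability measure $\nu$ on $Q$,*
$$\mathbb E_\nu f\leqslant\Psi+2\varepsilon+2\tau\,\mathrm{KL}(\nu\|\pi_y^0).\tag{7}$$

**Proof.** In each of the two cases in (3) we prove (5), (7) and
$$f(m_y^0)+\tfrac\kappa2\|m_y^0-y\|_2^2\leqslant\Psi.\tag{8}$$

*Case $t=\gamma\sqrt{k/d}$.* Here $\sigma=\gamma/\sqrt d$. Let $\mathcal N_y=\mathcal N(y,\sigma^2I)$ and
$$\Psi=\Psi(y)=-\tau\log\int_Qe^{-f/\tau}\,d\mathcal N_y.$$
This function of $y$ is convex by Prékopa's theorem, and its gradient is $\kappa(y-m_y^0)$. The ball of radius $\gamma$ about $u$ has $\mathcal N_u$-measure at least $1/2$. Hence $\Psi(u)\leqslant\varepsilon+\tau\log2\leqslant2\varepsilon$, which gives (5).

Next, $\Psi=\mathbb E_{\pi_y^0}f+\tau\,\mathrm{KL}(\pi_y^0\|\mathcal N_y)$. Jensen's inequality and Lemma 1 for $\mathcal N_y$ give (8). Finally, $\mathbb E_{\pi_y^0}e^{f/\tau}\leqslant e^{\Psi/\tau}$, so the entropy inequality gives (7).

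*Case $t=Dk/d$.* Here $\tau=\varepsilon/d$. Let $V(x)=f(x)+\frac\kappa2\|x-y\|_2^2$ and $\Psi=\mathbb E_{\pi_y^0}V$. Then (8) is Jensen's inequality. For $z\in Q$ and $s\in(0,1)$, the map $x\mapsto x+s(z-x)$ sends $Q$ into itself. A change of variables yields
$$\mathbb E_{\pi_y^0}\exp\frac{V(x)-V(x+s(z-x))}\tau\leqslant(1-s)^{-d}.$$
Take $z=u$, apply Jensen's inequality and the convexity of $f$, and let $s\to0$. We obtain
$$\mathbb E_{\pi_y^0}\big[f(x)-f(u)+\kappa\langle x-y,x-u\rangle\big]\leqslant\tau d=\varepsilon.$$
Since $\langle x-y,x-u\rangle=\|x-y\|_2^2+\langle x-y,y-u\rangle$ and $f(u)\leqslant\varepsilon$, this gives (5).

Now take $s=1/2$ and let $z$ minimize $V$ on $Q$. We get $\mathbb E_{\pi_y^0}e^{(V-\min V)/(2\tau)}\leqslant2^d$. The entropy inequality gives (7), because $f\leqslant V$ and $\min V\leqslant\Psi$.

It remains to deduce (6) from (8). By convexity, $\|x-x_*\|_2\leqslant D\max\{1,f(x)/\varepsilon\}$ on $Q$, so $\|m_y^0-u\|_2\leqslant D(2+\Psi/\varepsilon)$. Also $\|y-m_y^0\|_2\leqslant\sqrt{2Dt\Psi/\varepsilon}\leqslant D(1+\Psi/\varepsilon)$. □

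## §4. Main Results

### The Euclidean norm

We keep the notation of Section 3 and put $P=2dMR/\varepsilon$. Noise shifts the mean of $\pi_y$ and makes $\pi_y$ harder to sample. Both effects are controlled by the condition
$$\frac{\omega(t)}t\leqslant\frac\varepsilon{32D},\qquad\text{equivalently}\qquad\omega(t)\leqslant\frac{k\tau}{32}.\tag{9}$$

**Lemma 3** (Bias)**.** *Under (9), $\|m_y-m_y^0\|_2\leqslant t/4$ and $\mathrm{KL}(\pi_y\|\pi_y^0)\leqslant k/32$.*

**Proof.** Let $W=W_1(\pi_y,\pi_y^0)$. An optimal coupling and the concavity of $\omega$ give
$$\mathrm{KL}(\pi_y\|\pi_y^0)+\mathrm{KL}(\pi_y^0\|\pi_y)=\frac{\mathbb E_{\pi_y^0}\delta-\mathbb E_{\pi_y}\delta}\tau\leqslant\frac{\omega(W)}\tau.$$
By Lemma 1, (2) and (9),
$$W^2\leqslant\frac{2\omega(W)}\kappa\leqslant\frac t{16}\max\{t,W\}.$$
Hence $W\leqslant t/4$, and both claims follow. □

For sampling we need two more known facts.

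**Lemma 4.** (a) ([17]) *Let $\phi$ be $L$-Lipschitz. The probability measure with density proportional to $e^{-\phi(x)-\|x\|_2^2/2}$ is the image of the standard Gaussian measure under an $e^{L^2/2+2L}$-Lipschitz map.*

(b) ([18]) *Let a lazy reversible Markov chain have stationary law $\pi$ and conductance $\Phi$. If its initial law is at most $\Lambda\pi$, then after $n$ steps its total variation distance from $\pi$ is at most $\sqrt\Lambda\,(1-\Phi^2/2)^n$.*

**Lemma 5** (Sampling)**.** *Under (9), for $y\in Q$ and $\vartheta\in(0,1/2)$, one can sample from $\pi_y$ up to total variation $\vartheta$ with $e^{12k}P^C\log(1/\vartheta)$ oracle calls.*

**Proof.** Put
$$\delta_1(x)=\inf_{z\in Q}\Big\{\delta(z)+\frac{\omega(t)}t\|x-z\|_2\Big\}.$$
By (2) and (9), the function $\delta_1/\tau$ is $(\sqrt k/\sigma)$-Lipschitz, and $0\leqslant(\delta-\delta_1)/\tau\leqslant k$ on $Q$. Let $\pi^1$ be proportional to $e^{-\delta_1/\tau}\pi_y^0$. Then $e^{-k}\leqslant d\pi_y/d\pi^1\leqslant e^k$.

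Apply Lemma 4(a) to the composition of $\delta_1/\tau$ with the map from Lemma 1. It shows that $\pi^1$ is a $\sigma e^{3k}$-Lipschitz image of the standard Gaussian measure. By Gaussian isoperimetry, every Borel partition $Q=S_1\cup S_2\cup S_3$ satisfies
$$\pi_y(S_3)\geqslant ce^{-5k}\,\frac{\operatorname{dist}(S_1,S_2)}\sigma\,\min\{\pi_y(S_1),\pi_y(S_2)\}.\tag{10}$$

Run the lazy Metropolis chain for $\pi_y$, with proposals uniform in a ball of radius $r=RP^{-C}$. The log-density of $\pi^1$ on $Q$ has Lipschitz constant at most $M/\tau+2R/\sigma^2+\sqrt k/\sigma$. For large $C$ it therefore changes by at most $1$ over distance $r$, and also $r\leqslant\min\{\sigma,R/(10d)\}$. Each proposal in $Q$ is then accepted with probability at least $e^{-k-1}$.

Let $x,x'\in Q$ be within distance $r/(10d)$. Both proposal balls contain the ball of radius $r(1-\frac1{10d})$ about $x$. This ball has at least $0.9$ of their volume. At least $0.4$ of it lies in $Q$, since $r\leqslant R/(10d)$. So the transition laws from $x$ and $x'$ share mass at least $p=e^{-k-1}/6$.

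Given a Borel set $S$, let $S_1\subset S$ and $S_2\subset Q\setminus S$ consist of the points that change sides with probability less than $p/2$. Let $S_3$ be the rest of $Q$. Then $\operatorname{dist}(S_1,S_2)\geqslant r/(10d)$, and the stationary flow out of $S$ is at least $p\,\pi_y(S_3)/4$. Either $S_3$ contains half of the mass of one side, or $S_1$ and $S_2$ each contain half of the mass of their side. Using (10) in the second case, we find that the conductance is at least $e^{-6k}P^{-C}$.

For a uniform start, $\log\Lambda\leqslant P^C$. Lemma 4(b) completes the proof. □

The next lemma gives the lower bounds in both theorems.

**Lemma 6** (Hard instances)**.** *Let $\theta=\sqrt{2\log(40(T+1))/d}\leqslant1/50$. Let $s>0$, $\theta s\leqslant a\leqslant s$ and $0\leqslant\mu\leqslant2\varepsilon/s^2$. For each Euclidean unit vector $w$ there are functions $f_w,\delta_w$ on $\mathbb R^d$ with the following properties.*

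(i) *The function $f_w-\frac\mu2\|\cdot\|_2^2$ is convex and at least $-6\varepsilon$. It is $(5\varepsilon/a)$-Lipschitz and $(19\varepsilon/a^2)$-smooth in the Euclidean norm. Moreover, $f_w(sw)\leqslant-3\varepsilon$.*

(ii) *For all $x,y$,*
$$|\delta_w(x)-\delta_w(y)|\leqslant\frac{90\varepsilon}s\min\big\{\theta a,\ |\langle w,x-y\rangle|+\theta\|x-y\|_2\big\}.$$

(iii) *If $w$ is uniform on the sphere, any algorithm with $T$ calls to $f_w+\delta_w$ returns a point with $f_w\geqslant-\varepsilon$ with probability at least $19/20$.*

**Proof.** Define the smoothed maximum
$$S(p,q)=\max_{0\leqslant b\leqslant1}\{bp+(1-b)q+b(1-b)\}.$$
It is convex and non-decreasing in each variable. It lies between $\max\{p,q\}$ and $\max\{p,q\}+1/4$, and it equals $q$ when $q\geqslant p+1$. Its gradient is $(b,1-b)$, where $b$ is $(1+p-q)/2$ truncated to $[0,1]$. Let
$$\Phi_w(x)=\max\Big\{\frac{\langle g,x\rangle}a-\frac{\|g\|_2^2}2:\ \|g\|_2\leqslant1,\ |\langle g,w\rangle|\leqslant\theta\Big\},$$
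and define $\Phi_0$ in the same way without the last constraint. Both functions are convex, non-negative, $a^{-1}$-Lipschitz and $a^{-2}$-smooth. Also $\Phi_w(sw)\leqslant\theta s/a\leqslant1$ and $\Phi_0(x)\geqslant\|x\|_2/a-1/2$.

Let $p(x)=-5\langle w,x\rangle/s$, and let $\bar p$ be $p$ truncated to $[-45\theta a/s,\,45\theta a/s]$. Put
$$f_w=\varepsilon S(p,\Phi_w-6)+\tfrac\mu2\|\cdot\|_2^2,\qquad\delta_w=\varepsilon S(0,\Phi_0-6)-\varepsilon S(\bar p,\Phi_0-6).$$
Property (i) follows from these facts and the chain rule. The function $S(0,q)-S(p,q)$ is bounded in absolute value by $|p|$. Its derivatives in $p$ and $q$ are bounded by $1$ and $|p|/2$. This gives (ii).

Consider the cone $\mathcal C_w=\{x:|\langle w,x\rangle|\leqslant\theta\|x\|_2\}$. On it $\Phi_w=\Phi_0$, because the maximizer $x/\max\{a,\|x\|_2\}$ for $\Phi_0$ is feasible for $\Phi_w$. If $x\in\mathcal C_w$ and $\|x\|_2\leqslant9a$, then $p=\bar p$. If $x\in\mathcal C_w$ and $\|x\|_2>9a$, then
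$$|\bar p|\leqslant|p|\leqslant\frac{\|x\|_2}{10a}\leqslant\Phi_0-7.$$
In both cases $S(p,\Phi_0-6)=S(\bar p,\Phi_0-6)$. Thus on $\mathcal C_w$ the oracle returns
$$f_0=\varepsilon S(0,\Phi_0-6)+\tfrac\mu2\|\cdot\|_2^2\geqslant0,$$
which does not depend on $w$. Since $|\delta_w|\leqslant\varepsilon$, we have $f_w\geqslant-\varepsilon$ on $\mathcal C_w$.

Run the algorithm on $f_0$. Its queries and output are independent of $w$, and each lies outside $\mathcal C_w$ with probability at most $2e^{-d\theta^2/2}$. So all $T+1$ points lie in $\mathcal C_w$ with probability at least $19/20$. On this event the run on $f_w+\delta_w$ is identical. □

We can now state the first main result.

**Theorem 1.** *There are absolute constants $c,C$ with the following property. Let $\varepsilon/(2M)\leqslant\gamma\leqslant cD$, $D\leqslant2R$, $\varepsilon R\leqslant cMD^2$ and $P^C\leqslant T\leqslant e^{cd}$. Put*
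$$t_*=\max\Big\{\gamma\sqrt{\frac{\log T}d},\ \frac{D\log T}d\Big\}.$$

(a) *If $\omega(t_*)/t_*\leqslant c\varepsilon/D$, then $\omega$ is admissible for $\mathcal F(\gamma,D)$. The algorithm does not depend on $\omega$.*

(b) *If $\omega(t_*)/t_*\geqslant C\varepsilon/D$, then $\omega$ is not admissible. This holds even for the subclass of functions that are $(\varepsilon/\gamma^2)$-smooth, $(8\varepsilon/D^2)$-strongly convex and minimized in $B_2^d(R/2)$.*

**Proof.** (a) First assume (9). By Lemma 3 and (6),
$$\kappa\,|\langle m_y-m_y^0,\,y-u\rangle|\leqslant\varepsilon+\Psi/2.$$
So (5) gives $\Psi\leqslant2\kappa\langle y-m_y,y-u\rangle+6\varepsilon$. By (7) and Lemma 3,
$$\mathbb E_{\pi_y}f\leqslant2\kappa\langle y-m_y,\,y-u\rangle+9\varepsilon.$$
Expanding $\|y_{n+1}-u\|_2^2$ in (4) and summing over $n$ yields
$$\frac1N\sum_{n<N}\mathbb E\langle y_n-m_{y_n},\,y_n-u\rangle\leqslant\frac{4R^2}{\sqrt N}.$$
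With $N=\lceil(8R^2/(Dt))^2\rceil$ we get $\mathbb Ef(\hat x)\leqslant10\varepsilon$. Now draw the samples by Lemma 5 with $\vartheta=1/(10N)$. Then $f(\hat x)\leqslant100\varepsilon$ with probability at least $0.8$, after at most $e^{12k}P^C$ calls.

Apply this with $\varepsilon/100$ and $\gamma/100$ in place of $\varepsilon$ and $\gamma$, and with $k=(\log T)/24$. This is allowed because $Q^{\varepsilon/100}\supset x_*+\frac1{100}(Q^\varepsilon-x_*)$. The resulting $t$ lies between a constant multiple of $t_*$ and $t_*$, so the hypothesis implies (9). The number of calls is at most $T$ if the constant in $P^C\leqslant T$ is large enough.

(b) Apply Lemma 6 with $s=D/8$, $a=\max\{20\gamma,\theta s\}$ and $\mu=2\varepsilon/s^2$. By (i), the global minimizer of $f_w$ has norm at most $2s\leqslant R/2$. The function has the stated smoothness and strong convexity. Its Lipschitz constant on $Q$ is at most $\varepsilon/(4\gamma)+128\varepsilon R/D^2\leqslant M$. Hence $f_w\in\mathcal F(\gamma,D)$.

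Since $\theta a\leqslant Ct_*$, property (ii) bounds the increments of $\delta_w$ at distance $r$ by $C(\varepsilon/D)\min\{t_*,r\}$. This is at most $\omega(r)$ by the hypothesis and (2). By (iii), for some $w$ the error is at least $2\varepsilon$ with probability at least $19/20$. □

**Remark 1** (Hölder noise)**.** Let $\omega(r)=\Delta r^\alpha$ and $n=d/\log T$. For $\mu$-strongly convex functions take $D=\sqrt{8\varepsilon/\mu}$. For $L$-smooth functions minimized in $B_2^d(R/2)$ take $\gamma=\sqrt{\varepsilon/L}$ and $M=2LR$. Within the range of Theorem 1, the maximum noise level is as follows.

| Class | Maximum $\Delta$, up to absolute constants |
|---|---|
| non-smooth, convex | $\frac\varepsilon R\max\big\{\frac\varepsilon{M\sqrt n},\frac Rn\big\}^{1-\alpha}$ |
| non-smooth, strongly convex | $\sqrt{\mu\varepsilon}\,\max\big\{\frac\varepsilon{M\sqrt n},\frac1n\sqrt{\frac\varepsilon\mu}\big\}^{1-\alpha}$ |
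| smooth, convex | $\frac\varepsilon R\max\big\{\sqrt{\frac\varepsilon{Ln}},\frac Rn\big\}^{1-\alpha}$ |
| smooth, strongly convex | $\sqrt{\mu\varepsilon}\,\max\big\{\sqrt{\frac\varepsilon{Ln}},\frac1n\sqrt{\frac\varepsilon\mu}\big\}^{1-\alpha}$ |

### An arbitrary norm

Lemma 3 is Euclidean, and replacing a general norm by a Euclidean one can cost a factor $\sqrt d$. We avoid this loss with a different method.

Let Assumptions 1 and 3 hold, with $\varepsilon\leqslant MR$. By John's theorem, choose coordinates in which $B_2^d(1/d)\subset Q\subset B_2^d(1)$. Let $p_Q$ be the gauge of $Q$. Put
$$\zeta=\frac\varepsilon{4MR},\qquad H=3\log\frac{8d}\zeta,\qquad\ell=\lceil C_2\log(dH)\rceil,\qquad\rho=200d\sqrt\ell,$$
$$h=\frac1{100e^{29}\rho\sqrt\ell},\qquad\lambda=1-e^{-h},\qquad K=C_1Hd\ell,\qquad\eta=\frac1{1024K^3\ell}.$$
The absolute constant $C_1$ is taken large, and then $C_2$ is taken large. Note that $\lambda\asymp1/(d\ell)$. Write $x^u=(1-\lambda)x+\lambda u$. The only property of the noise that we use is
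$$\omega(2\lambda R)\leqslant\lambda\varepsilon.\tag{11}$$
By (2), it implies $\omega(2R)\leqslant\varepsilon$.

Let $U=(1-2\zeta)x_*+\zeta Q$ and $z_*=f_\delta(x_*)+3\varepsilon$. For a trial level $z\geqslant f_\delta(0)-2MR$ define
$$G(x)=\begin{cases}\log\max\{1,\ (f_\delta(x)-z)/\varepsilon\},&x\in Q,\\[2pt] 1+\log\dfrac2\zeta+\log\dfrac{\min\{p_Q(x),8d\}-1+\zeta}\zeta,&x\notin Q,\end{cases}$$
$$\Omega=\{x\in Q:f_\delta(x)>z+2\varepsilon\}\cup\{x:1<p_Q(x)\leqslant8d\}.$$
Then $0\leqslant G\leqslant H$ everywhere, and $G\leqslant\log(2/\zeta)$ on $Q$. A value of $G$ costs at most one oracle call.

**Lemma 7** (Descent at one step length)**.** *Assume (11) and $z\geqslant z_*$. Then for all $u\in U$ and $x\in\mathbb R^d$,*
$$G(x^u)\leqslant G(x)-\lambda\mathbf 1_\Omega(x).\tag{12}$$

**Proof.** We have $f(u)\leqslant f^*+\varepsilon$ and $p_Q(u)\leqslant1-\zeta$. For $x\in Q$, convexity and (11) give
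$$f_\delta(x^u)\leqslant f_\delta(x)-\lambda\big(f(x)-f^*-2\varepsilon\big)\leqslant f_\delta(x)-\lambda\big(f_\delta(x)-z\big).$$
Hence $G(x^u)\leqslant\max\{0,G(x)-\lambda\}$. This proves (12) on $Q$, because $G>\log2$ on $\Omega$.

Let $x\notin Q$. If $p_Q(x)>8d$, then $G$ attains its maximum at $x$. If $x^u\in Q$, then $G$ drops by at least $1$. In the remaining case use $p_Q(x^u)-1+\zeta\leqslant(1-\lambda)(p_Q(x)-1+\zeta)$. □

Inequality (12) says nothing about shorter steps, along which $G$ may oscillate. Nevertheless it implies a quadratic inequality for $u$ whose coefficients can be sampled. Define
$$\Gamma(v,x)=\|x\|_2^2-d+\Big(\frac d\rho\big(\|x\|_2^2-d-1\big)-\rho\Big)\langle v,x\rangle-d\big(\langle v,x\rangle^2-\|v\|_2^2\big).$$

**Lemma 8** (Quadratic cut)**.** *Let $\|v\|_2\leqslant2$ and $X\sim\mathcal N(0,I)$. Let a Borel function $G:\mathbb R^d\to[0,H]$ and a Borel set $\Omega$ satisfy (12) for $u=\rho v$ and all $x$. Then*
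$$\mathbb E[G(X)\Gamma(v,X)]\geqslant\mathbb P(X\in\Omega)-\tfrac1{16}.$$

**Proof.** Let $\varphi$ be the density of $X$. Put $\beta=d/\rho^2$ and $\psi(x)=(1+\beta\langle u,x\rangle)\varphi(x)$. Note that $\beta\|u\|_2\leqslant1/(100\sqrt\ell)$. Define
$$\mathcal T_s\psi(x)=e^{sd}\psi\big(u+e^s(x-u)\big),\qquad\mathcal L\psi=d\psi+\langle x-u,\nabla\psi\rangle.$$
For real $s$, the operators $\mathcal T_s$ form a group of isometries of $L^1(\mathbb R^d)$ with generator $\mathcal L$. The operator $\mathcal T_h$ is the push-forward under $x\mapsto x^u$. Differentiation gives $\mathcal L\psi=-\Gamma(v,\cdot)\varphi$. We will construct an almost non-negative $\nu\approx\varphi$ with $\mathcal T_h\nu-\nu\approx h\mathcal L\psi$, and integrate (12) against it.

*Step 1: bounds on $\mathcal L^j\psi$.* Write $|Y|_p=(\mathbb E|Y(X)|^p)^{1/p}$. Fix $1\leqslant j\leqslant\ell$ and $p=\ell/j$. Let $s$ be complex with $|s|=j/(\rho\sqrt\ell)$. Then $p|s|=1/(200d)$ and $p|s|^2\rho^2=j$. The function $\psi$ is entire, and expanding the square gives
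$$\Big|\frac{\mathcal T_s\psi(x)}{\varphi(x)}\Big|\leqslant e^{d|s|+|s|^2\|u\|_2^2}\cdot e^{2|s|\|x\|_2^2}\cdot e^{b\langle u,x\rangle}\cdot\big(1+2\beta|\langle u,x\rangle|+2\beta|s|\|u\|_2^2\big).$$
Here $b=\operatorname{Re}(e^{2s}-e^s)$, so $|b|\leqslant2|s|$. The first factor is at most $e^{4j+1/200}$. The norms $|\cdot|_{3p}$ of the other three are at most
$$(1-12p|s|)^{-d/(6p)}\leqslant e^{1/50},\qquad e^{3pb^2\|u\|_2^2/2}\leqslant e^{24j},\qquad1.1.$$
Hölder's inequality gives $|\mathcal T_s\psi/\varphi|_p\leqslant e^{29j}$. Cauchy's formula for the $j$-th derivative at $s=0$ now yields
$$\big|h^j\mathcal L^j\psi/\varphi\big|_{\ell/j}\leqslant h^j\,j!\,\Big(\frac{\rho\sqrt\ell}j\Big)^je^{29j}\leqslant100^{-j}.\tag{13}$$

*Step 2: construction of $\nu$.* Let $B_j$ be the Bernoulli numbers, with $B_1=-1/2$. For a smooth function $g$, the Euler–Maclaurin formula gives
$$\Big|\sum_{j=0}^{\ell-1}\frac{B_j}{j!}h^j\big(g^{(j)}(h)-g^{(j)}(0)\big)-hg'(0)\Big|\leqslant h^\ell\int_0^1|g^{(\ell)}(hs)|\,ds.$$
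Here we used that the $j$-th Bernoulli polynomial is bounded by $j!$ on $[0,1]$. Put
$$\nu=\sum_{j=0}^{\ell-1}\frac{B_j}{j!}h^j\mathcal L^j\psi.$$
Apply the formula to $g(s)=\mathcal T_s\psi(x)$ and integrate over $x$. By (13) with $j=\ell$,
$$\|\mathcal T_h\nu-\nu-h\mathcal L\psi\|_{L^1}\leqslant100^{-\ell}.\tag{14}$$

Write $\nu/\varphi=1+\sum_{j=0}^{\ell-1}Y_j$, where $Y_0=\beta\langle u,x\rangle$ and, for $j\geqslant1$, $Y_j\varphi$ is the $j$-th term of $\nu$. Then $|Y_0|_\ell\leqslant1/100$, and $|Y_j|_{\ell/j}\leqslant100^{-j}$ for $j\geqslant1$. In particular, $\|\nu-\varphi\|_{L^1}\leqslant1/40$.

Let $a_0=1/4$ and $a_j=4^{-j}$ for $j\geqslant1$. Since $\sum a_j<1$, the negative part of $\nu/\varphi$ is at most $\sum_j|Y_j|\mathbf 1\{|Y_j|>a_j\}$. The inequality $\mathbb E[|Y|\mathbf 1\{|Y|>a\}]\leqslant a(|Y|_p/a)^p$ therefore gives $\|\nu_-\|_{L^1}\leqslant25^{-\ell}$.

*Step 3: integration.* By (14) and (12),
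$$\begin{aligned}h\,\mathbb E[G(X)\Gamma(v,X)]&\geqslant\int\big(G(x)-G(x^u)\big)\nu(x)\,dx-H\,100^{-\ell}\\&\geqslant\lambda\big(\mathbb P(X\in\Omega)-\tfrac1{40}\big)-2H\,25^{-\ell}.\end{aligned}$$
It remains to note that $0.99\leqslant\lambda/h\leqslant1$, and that $2H\,25^{-\ell}/h\leqslant0.02$ for large $C_2$. □

Call a polynomial $q(v)=a+\langle b,v\rangle-v^\top Sv$, with $S$ symmetric, *balanced* if
$$\operatorname{tr}S=da,\qquad|a|\leqslant K,\qquad\|b\|_2^2\leqslant K^3,\qquad\|S\|_F^2\leqslant dK^3.$$
The first condition says that $q$ has mean zero on the unit sphere. It holds for $\Gamma(\cdot,x)$ for every $x$. We describe an ellipsoid $y+AB_2^d(1)$ by the pair $(y,A)$.

**Lemma 9** (Ellipsoid step)**.** *Given an invertible $A$, a point $y$ and a balanced $q$, one can compute $(y',A')$ and a number $\chi$ with $|\chi-1|\leqslant2\eta K$ such that $|\det A'|\leqslant e^{-d\eta/8}|\det A|$. Moreover, whenever $y+Av=y'+A'v'$,*
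$$\chi\big(\|v'\|_2^2-1\big)=\|v\|_2^2-1-\eta\big(q(v)-\tfrac12\big).\tag{15}$$

**Proof.** Put $J=I+\eta S$ and $v_0=\frac\eta2J^{-1}b$. Since $\eta\|S\|_F\leqslant1/2$, we have $0\leqslant v_0^\top Jv_0\leqslant\eta^2K^3/2$. The right side of (15) equals $(v-v_0)^\top J(v-v_0)-\chi$, where
$$\chi=1+\eta(a-\tfrac12)+v_0^\top Jv_0.$$
So we take $y'=y+Av_0$ and $A'=\sqrt\chi\,AJ^{-1/2}$. From $\log\det J\geqslant\eta\operatorname{tr}S-\eta^2\|S\|_F^2$ and $\operatorname{tr}S=da$ we get
$$2\log\frac{|\det A'|}{|\det A|}=d\log\chi-\log\det J\leqslant-\frac{d\eta}2+\frac32d\eta^2K^3\leqslant-\frac{d\eta}4.\qquad\square$$

A *run at level $z$* starts from $(y,A)=(0,I)$ and repeats the following step $N=\lceil8H/\eta\rceil$ times.

1. Let $m^2=\|y\|_2^2+\|A\|_F^2/d$. If $m^2>2$, put $q(v)=2-2\|y+Av\|_2^2/m^2$ and go to item 3.
2. Draw $X\sim\mathcal N(0,I)$ and let $x=y+AX/\rho$. If $x\in Q$ and $f_\delta(x)\leqslant z+2\varepsilon$, stop with success. Otherwise, if $\|X\|_2^2>5d\ell$, stop with failure. Otherwise put $q(v)=G(x)\Gamma(v,X)$.
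3. Update $(y,A)$ by Lemma 9.

A run that completes all $N$ steps also fails.

For large $C_1$, all the polynomials used are balanced. In item 1 we have $\operatorname{tr}S=da$, $|a|\leqslant2$, $\|b\|_2\leqslant4\sqrt d$ and $\|S\|_F\leqslant2d$. In item 2 we have $|a|\leqslant5Hd\ell$, $\|b\|_2^2\leqslant20H^2\rho^2d\ell$ and $\|S\|_F\leqslant6Hd^2\ell$.

**Lemma 10.** *Under (11), a run at a level $z\geqslant z_*$ fails with probability at most $1/(10H)$.*

**Proof.** Fix $u\in U$. Let $(y_n,A_n)$ be the state after $n$ steps, and put $v_n=A_n^{-1}(u-y_n)$ and $Z_n=\|v_n\|_2^2-1$. Then $Z_0\leqslant0$.

Call a draw $X$ *typical* if $\|X\|_2^2\leqslant5d\ell$ and $|\langle v_n,X\rangle|\leqslant2\sqrt\ell\,\|v_n\|_2$. Given the past, a draw is atypical with probability at most $2e^{-\ell}$. If $\|v_n\|_2\leqslant2$ and $C_1$ is large, then $H|\Gamma(v_n,X)|\leqslant K$ for typical $X$, and $H^2\,\mathbb E\Gamma(v_n,X)^2\leqslant K^2$.

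Define $\xi_n=1$ if the run has already stopped or $\|v_n\|_2>2$. Otherwise, if item 1 applies, let $\xi_n=q(v_n)$, which lies in $[1,2]$. If item 2 applies, let
$$\xi_n=G(x)\Gamma(v_n,X)\mathbf 1\{X\text{ is typical}\}+\mathbf 1\{\text{success at this step}\}.$$
In this last case $\mathbb E\|x\|_2^2\leqslant m^2\leqslant2$, so $p_Q(x)>8d$ has probability at most $1/32$. Every other point $x$ either lies in $\Omega$ or is a success. By Lemma 7, we may apply Lemma 8 to $X\mapsto G(y_n+A_nX/\rho)$. Consequently, in all cases $|\xi_n|\leqslant2K$ and
$$\mathbb E[\xi_n\mid\text{past}]\geqslant1-\tfrac1{32}-\tfrac1{16}-K\sqrt{2e^{-\ell}}\geqslant\tfrac78.$$

Put $\Lambda=64K^2\ell$. For any $j$ consecutive indices, Azuma's inequality gives
$$\mathbb P\Big(\sum_i\big(\xi_i-\tfrac34\big)\leqslant-\Lambda\Big)\leqslant\exp\Big(-\frac{(\Lambda+j/8)^2}{32jK^2}\Big)\leqslant e^{-\ell}.$$
Let $\mathcal B_u$ be the event that some such sum is at most $-\Lambda$, or that some draw is atypical. Then $\mathbb P(\mathcal B_u)\leqslant3N^2e^{-\ell}$.

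Suppose that the run fails and $\mathcal B_u$ does not occur. Then all $N$ steps are completed. We claim that $Z_n\leqslant1/(16K)$ for all $n\leqslant N$. If not, let $n$ be the first index violating this bound, and let $n'<n$ be the last index with $Z_{n'}\leqslant0$. For $n'\leqslant i<n$, identity (15) reads
$$\chi_iZ_{i+1}=Z_i-\eta\big(\xi_i-\tfrac12\big).$$
It follows that $0<Z_{i+1}\leqslant1/(8K)$. Hence $(1-\chi_i)Z_{i+1}\leqslant\eta/4$, and $Z_{i+1}-Z_i\leqslant-\eta(\xi_i-3/4)$. Summing gives $Z_n\leqslant\eta\Lambda=1/(16K)$, a contradiction. In particular, $u\in y_N+A_NB_2^d(2)$.

By Lemma 9, this ellipsoid has volume at most $(2e^{-H})^d\operatorname{vol}B_2^d(1)$. That is at most half of the volume of $U$, since $\operatorname{vol}U\geqslant(\zeta/d)^d\operatorname{vol}B_2^d(1)$. So whenever the run fails, $\mathcal B_u$ occurs for at least half of the points $u\in U$. By Fubini's theorem, the failure probability is at most $6N^2e^{-\ell}$. Since $N\leqslant Cd^3H^4\ell^4$, this is at most $1/(10H)$ for large $C_2$. □

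The lower bound needs one more known fact.

**Lemma 11** ([19, 20])**.** *For every norm on $\mathbb R^d$ there is an inner product such that $\mathbb E\|w\|\cdot\mathbb E\|w\|_*\leqslant C\log d$, where $w$ is uniform on the corresponding Euclidean unit sphere.*

**Theorem 2.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and consider all functions satisfying Assumption 1.*

(a) *Let $\varepsilon\leqslant MR$, and let $\ell\asymp\log\big(d\log(2dMR/\varepsilon)\big)$ be as above. If*
$$\omega\Big(\frac R{d\ell}\Big)\leqslant\frac{c\,\varepsilon}{d\ell},$$
*then $\omega$ is admissible with $\tilde{\mathcal O}(d^3)$ oracle calls. The algorithm does not depend on $\omega$.*

(b) *Let $Q=\{x:\|x\|\leqslant R\}$, $\varepsilon\leqslant cMR/(d\log d)$ and $d\leqslant T\leqslant e^{cd}$. If*
$$\omega\Big(\frac Rd\Big)\geqslant\frac{C\varepsilon\log^{3/2}T}d,$$
*then $\omega$ is not admissible with $T$ oracle calls.*

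**Proof.** (a) First assume (11). Bisect the interval $[z_-,z_+]=[f_\delta(0)-2MR,\ f_\delta(0)]$, making one run at each midpoint. After a success move $z_+$ to the midpoint, and after a failure move $z_-$. Stop when $z_+-z_-\leqslant\varepsilon$. This takes at most $H$ runs, and so $\mathcal O(d^3H^5\ell^4)$ calls.

At all times we hold a point $\hat x\in Q$ with $f_\delta(\hat x)\leqslant z_++2\varepsilon$, initially the origin. By Lemma 10, with probability at least $0.9$ the inequality $z_-\leqslant z_*$ is preserved. At the end, $f_\delta(\hat x)\leqslant f_\delta(x_*)+6\varepsilon$, so $f(\hat x)\leqslant f^*+7\varepsilon$.

Now replace $\varepsilon$ by $\varepsilon/7$. This changes $H$ and $\ell$ by constant factors, and the hypothesis implies (11) by (2).

(b) Use the inner product from Lemma 11, and put $m_1=\mathbb E\|w\|$ and $m_2=\mathbb E\|w\|_*$. For every $x$,
$$\|x\|_2\leqslant C\sqrt d\ \mathbb E|\langle w,x\rangle|\leqslant C\sqrt d\,m_2\|x\|.\tag{16}$$
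Apply Lemma 6 with $s=R/(10m_1)$, $a=\theta s$ and $\mu=0$. By (16) and $\theta\geqslant d^{-1/2}$, the Lipschitz constant of $f_w$ in the norm $\|\cdot\|$ is at most $C\varepsilon d\log d/R\leqslant M$.

By Markov's inequality, a set of directions $w$ of measure at least $0.8$ satisfies both $sw\in Q$ and $\|w\|_*\leqslant10m_2$. For such $w$ and $r=\|x-y\|$, property (ii) and (16) give
$$\begin{aligned}|\delta_w(x)-\delta_w(y)|&\leqslant C\varepsilon\min\Big\{\frac{\log T}d,\ \frac rR\sqrt{\log T}\,\log d\Big\}\\&\leqslant\omega(R/d)\min\{1,dr/R\}\leqslant\omega(r).\end{aligned}$$
By (iii), for one of these directions the algorithm succeeds with probability at most $1/16$. □

**Remark 2** (Stochastic objective)**.** Suppose that $f(x)=\mathbb Ef(x,\xi)$ as in [1], where $f(\cdot,\xi)$ is $M(\xi)$-Lipschitz and $\mathbb EM(\xi)^2\leqslant M^2$. Suppose also that realizations of $\xi$ can be reused. Average the oracle over one fixed sample of size $n$. By symmetrization and Dudley's entropy bound, the sampling error has expected oscillation at most $CMR\sqrt{d/n}$ on $Q$. It therefore only adds a constant to $\omega$, and a polynomial $n$ makes this constant small enough. Both theorems remain true with a polynomial factor in the number of calls.

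**Remark 3** (Noise chosen during the run)**.** It matters that $\delta$ is fixed in advance. Suppose instead that the adversary may define it as the queries $x_i$ arrive. On the Euclidean ball, let $f(x)=2\varepsilon\langle w,x\rangle/R$ for a random unit vector $w$, and let every answer be $0$.

For $2\leqslant T\leqslant e^{cd}$, with probability at least $0.9$ the output has error greater than $\varepsilon$, and
$$|\langle w,x_i-x_j\rangle|\leqslant C\sqrt{(\log T)/d}\ \|x_i-x_j\|_2\qquad\text{for all }i,j.$$
The values $-f(x_i)$ then extend to a noise function with Lipschitz constant $C(\varepsilon/R)\sqrt{(\log T)/d}$. Against this stronger adversary, the level $\varepsilon/(R\sqrt d)$ of [1] cannot be exceeded by more than a factor of order $\sqrt{\log T}$.

## §5. Conclusion

Whether deterministic noise is tolerable in convex black-box optimization is decided by its slope $\omega(t)/t$ at one critical distance. For the Euclidean norm we found this distance and the critical slope up to absolute constants, for every modulus and for the four standard function classes. At high accuracy the distance is $R/d$ and the slope is $\varepsilon/R$, up to logarithms, in every normed space.

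Two questions are not settled here. For non-Euclidean norms and moderate accuracy, Theorem 2 gives only a sufficient condition. We also have not determined the least number of oracle calls at the threshold: Theorem 2 uses $\tilde{\mathcal O}(d^3)$, while with exact values the complexity at high accuracy is nearly quadratic [21].
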